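# Second-order conditions for sparse optimal control of singular Allen–Cahn systems with pure phases and unbounded controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sparse optimal control, with Tikhonov regularization, of the three-dimensional Allen–Cahn equation with singular potentials and a dynamic boundary condition. The known second-order sufficient condition requires bounded controls and initial data that stay away from the pure phases $\pm1$. We remove both requirements. For logarithmic potentials and any measurable initial datum with values in $[-1,1]$, a stationary control has quadratic growth in $L^2$ if and only if the second variation is positive on the critical cone. For this we assume that the bulk target lies in $L^{5/2}$ and, if some control bound is infinite, that the terminal target is exponentially integrable. The exponent $5/2$ is sharp: below it, sufficiency can fail for a smooth initial datum that touches a pure phase at a single point. We also find the sharp exponent for power-type singularities of order $0<k<1/3$.

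**Key words:** Allen–Cahn equation, dynamic boundary condition, singular potential, pure phases, sparsity, second-order conditions, Hardy inequality.

**AMS (MOS) Subject Classification:** 35K55, 35K67, 49J52, 49K20.

## 1 Introduction

Let $T>0$, and let $\Omega\subset\mathbb R^3$ be a bounded domain with smooth boundary $\Gamma$. We write $Q=\Omega\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$, and use $\partial_{\mathbf n}$, $\nabla_\Gamma$, $\Delta_\Gamma$ for the outward normal derivative, the surface gradient and the Laplace–Beltrami operator. Our state system is

$$\partial_ty-\Delta y+f'(y)=u\quad\text{in }Q,\tag{1.1}$$
$$\partial_ty_\Gamma-\Delta_\Gamma y_\Gamma+\partial_{\mathbf n}y+f_\Gamma'(y_\Gamma)=u_\Gamma,\qquad y_\Gamma=y_{|\Gamma}\quad\text{on }\Sigma,\tag{1.2}$$
$$y(0)=y_0\ \text{ in }\Omega,\qquad y_\Gamma(0)=y_{0_\Gamma}\ \text{ on }\Gamma.\tag{1.3}$$

It describes coupled phase transitions in a container and on its wall. The values $\pm1$ of the order parameter represent the pure phases. The main example for $f$ and $f_\Gamma$ is

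$$f_{\log}(r)=c_1\big((1+r)\ln(1+r)+(1-r)\ln(1-r)\big)-c_2r^2,\qquad c_1>0,\ c_2\ge0.\tag{1.4}$$

We regard a pair such as $(u,u_\Gamma)$ as one function $u$ on $X=\Omega\cup\Gamma$, and equip $X$ with the sum of volume and surface measure. Unlabeled integrals $\int$ and $\iint$ extend over $X$ and $X_T=X\times(0,T)$. With $y_u$ denoting the state, the cost is $\mathcal J=F+G$, where

$$F(u)=\frac12\iint\beta|y_u-y_d|^2+\frac12\int\gamma|y_u(T)-y_T|^2,\qquad G(u)=\iint\Big(\frac\nu2u^2+\alpha|u|\Big).$$

Here $y_d=(y_Q,y_\Sigma)$ and $y_T$ are targets. Each of $\beta,\gamma,\nu,\alpha$, and each of the bounds $\rho_\pm$ below, takes one value in $\Omega$ and one on $\Gamma$. The control problem is:

**(CP)** Minimize $\mathcal J$ over $\mathcal U_{\rm ad}=\{u\in L^2(X_T):\rho_-\le u\le\rho_+\text{ a.e.}\}$.

Well-posedness of (1.1)–(1.3) was studied in [2], and second-order conditions for $\alpha=0$ were obtained in [10]. The starting point of this paper is the theorem of Sprekels and Tröltzsch [17, Sect. 4.3]: at a stationary control, positivity of the second variation on the critical cone implies quadratic growth in $L^2$. Their proof adapts the method of [4, 5]. Analogous results now exist for a tumor growth model [18], for viscous Cahn–Hilliard systems [12], and for nonviscous ones with regular potentials [11].

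For singular potentials, these results rest on a separation $|y|\le1-\delta$ that holds on the whole time interval, for all admissible controls. In [17] it is obtained from finite control bounds and the assumption $\|y_0\|_\infty<1$. Thus no part of the container may initially be in a pure phase.

The method depends on this restriction. If $y_0\equiv1$, $u=0$ and $f=f_\Gamma=f_{\log}$, then $1-y$ behaves like $t\ln(1/t)$. The coefficient $f''(y)$ of the linearized equation is then not even integrable. Separation for positive times is familiar from related models (see, e.g., [14]), but it gives no control of the second variation near $t=0$.

For smooth nonlinearities more is known. No-gap conditions for sparse control go back to [3], and strong local optimality was studied in [6]. Casas and Wachsmuth [7] showed that $L^2$-optimal controls of unconstrained problems are bounded, under a condition that in three dimensions covers targets in $L^q(Q)$ with $q>5/2$. We know of no second-order result for singular potentials that admits pure phases in the initial datum.

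Our main result, Theorem 4.3, contains the theorem of [17] and extends it as follows.

1. The initial datum may be any measurable function with values in $[-1,1]$, for instance a step function with values $\pm1$. This requires a condition on the targets and a mild bound on the third derivatives of the potentials.
2. The control bounds may be infinite, again under a condition on the targets. The growth estimate then covers all nearby admissible $L^2$ controls, whether or not their states are separated.
3. No relation between $f$ and $f_\Gamma$ is assumed, and the sufficient condition is also necessary for quadratic growth.

Bounded targets always satisfy our conditions. For logarithmic potentials it suffices that $y_Q\in L^{5/2}(Q)$ and, in the second item, that $y_T$ is exponentially integrable. Theorem 4.5 shows that $5/2$ cannot be lowered. In particular, the theorem of [17], which allows $L^2$ targets, becomes false if $y_0$ may equal $1$ at one point.

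The key step is an estimate for the initial time layer. We bound the third derivative of the potential by the absorption coefficient of the linearized equation, control the absorption by Kato's inequality, and conclude with a weighted Hardy inequality whose constant tends to zero.

Section 2 treats the assumptions and the state system, and Section 3 the second-order expansion of $F$. The optimality conditions and the counterexamples are in Section 4. Auxiliary results are proved in an appendix.

We set $\mathcal H=L^2(X)$, $\mathcal U=L^2(X_T)$ and
$$\mathcal V=\{(w,w_\Gamma)\in H^1(\Omega)\times H^1(\Gamma):w_\Gamma=w_{|\Gamma}\}.$$
The norm of $\mathcal U$ is $\|\cdot\|$, and that of $L^q(X)$ is $\|\cdot\|_q$. The letter $C$ stands for varying positive constants that depend only on the data.

## 2 General assumptions and the state system

The following hypotheses are always in force.

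**(A1)** $f,f_\Gamma\in C^3(-1,1)$, their second derivatives are bounded below, and $f'(r),f_\Gamma'(r)\to\pm\infty$ as $r\to\pm1$.

**(A2)** $y_0$ is measurable on $X$, and $|y_0|\le1$.

**(A3)** $\beta,\gamma,\alpha\ge0$, $\nu_0:=\min\nu>0$, $-\infty\le\rho_-\le0\le\rho_+\le+\infty$, $y_d\in\mathcal U$ and $y_T\in\mathcal H$.

Let $\phi(x,r)$ equal $f'(r)$ in $\Omega$ and $f'_\Gamma(r)$ on $\Gamma$. We suppress $x$ and use primes for derivatives in $r$. Fix $L\ge0$ such that $\psi(r):=\phi(r)+Lr$ satisfies $\psi'\ge1$.

Let $A$ be the self-adjoint operator in $\mathcal H$ associated with the form
$$\mathfrak a(w,z)=\int_\Omega\nabla w\cdot\nabla z+\int_\Gamma\nabla_\Gamma w\cdot\nabla_\Gamma z\qquad\text{on }\mathcal V.$$
By [9, Lem. 3.1], $D(A)=\mathcal V\cap(H^2(\Omega)\times H^2(\Gamma))$ with equivalent norms, and $Aw=(-\Delta w,\partial_{\mathbf n}w-\Delta_\Gamma w)$.

Since $\mathfrak a$ is a Dirichlet form and $A1=0$, the semigroup $E(t)=e^{-tA}$ is symmetric and positivity preserving, with $E(t)1=1$ (see [15]). Hence it is contractive on every $L^q(X)$, preserves integrals, and obeys Jensen's inequality. We put
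$$\mathcal Kv(t)=\int_0^tE(t-s)v(s)\,ds.$$
This operator maps $\mathcal U$ boundedly into $H^1(0,T;\mathcal H)\cap C([0,T];\mathcal V)\cap L^2(0,T;D(A))$, and $\|\mathcal Kv(t)\|_2\le\sqrt t\,\|v\|$. Evolution equations are understood in the mild sense.

All our comparison arguments use the following form of Kato's inequality [13], which is proved in the appendix.

**Lemma 2.1.** *Let $w=E(\cdot)w_0+\mathcal Kv$ with $w_0\in L^1(X)$ and $v\in L^1(X_T)$. For $\Psi(r)=r^+$ and $\Psi(r)=|r|$, with the convention $\Psi'(0)=0$, we have*
$$\Psi(w(t))\le E(t)\Psi(w_0)+\mathcal K[\Psi'(w)v](t)\qquad\text{for all }t.$$
*The same holds for $\Psi(r)=r^2$ if $w_0\in\mathcal H$ and $v\in\mathcal U$. In particular, if $w_0\le0$ and $v\le0$ on $\{w>0\}$, then $w\le0$.*

We measure the strength of the singularities by
$$b(\delta)=\min\{\operatorname{sign}(r)\phi(x,r):x\in X,\ 1-\delta\le|r|<1\},\qquad0<\delta\le\delta_0,$$
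where $\delta_0<1$ is chosen so that $b(\delta_0)\ge1$. The function $b$ is continuous and nonincreasing, and $b(0+)=\infty$. Therefore
$$d(h)=h\,b(d(h))\tag{2.1}$$
defines an increasing function $d:(0,h_0]\to(0,\delta_0]$, where $h_0=\delta_0/b(\delta_0)$. The ratio $h/d(h)$ is nondecreasing and tends to zero as $h\to0$.

A *solution* of (1.1)–(1.3) is a function $y\in C([0,T];\mathcal H)$ such that $|y|<1$ a.e. in $X_T$, $\phi(y)\in L^1(X_T)$, and $y=E(\cdot)y_0+\mathcal K[u-\phi(y)]$. The strong solutions of [17] are solutions in this sense. We construct solutions by the $L^1$ method of [1].

**Theorem 2.2.** *For every $u\in\mathcal U$ there is a unique solution $y_u$, and $y_u\in L^2(0,T;\mathcal V)$. The map $u\mapsto y_u$ is injective. The difference $w=y_u-y_{\tilde u}$ satisfies*
$$|w(t)|\le e^{LT}\mathcal K|u-\tilde u|(t),\tag{2.2}$$
$$e^{-2Lt}\|w(t)\|_2^2+2\int_0^te^{-2Ls}\mathfrak a(w,w)\,ds\le2\int_0^te^{-2Ls}(u-\tilde u,w)_{\mathcal H}\,ds.\tag{2.3}$$
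*If $u_n\rightharpoonup u$ and $\{y_{u_n}\}$ converges strongly in $\mathcal U$, then its limit is $y_u$, and $F(u_n)\to F(u)$.*

*Proof.* Let $w=y-\tilde y$ be the difference of two solutions, possibly with different initial data. Lemma 2.1, applied to $e^{-Lt}w$, gives
$$e^{-Lt}|w(t)|+\mathcal K\big[e^{-L\cdot}|\psi(y)-\psi(\tilde y)|\big](t)\le E(t)|w(0)|+\mathcal K|u-\tilde u|(t).\tag{2.4}$$
This proves uniqueness and (2.2). If $y=\tilde y$, then $\mathcal K(u-\tilde u)=0$, so $u=\tilde u$.

Suppose first that $u$ is bounded and $\|y_0\|_\infty<1$. Choose $\delta$ with $|y_0|\le1-\delta$ and $|u|\le b(\delta)$. Continue $\phi$ by constants outside $[-1+\delta,1-\delta]$ and solve the resulting Lipschitz problem. Lemma 2.1, applied to $\pm y-(1-\delta)$, yields $|y|\le1-\delta$. So $y$ solves the original problem. For two such solutions, testing by $e^{-2Lt}w$ gives (2.3), with $\|w(0)\|_2^2$ added on the right.

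In general, take bounded $u_n\to u$ in $\mathcal U$ and the initial data $(1-1/n)y_0$. The solutions $y_n$ form a Cauchy sequence in $C([0,T];\mathcal H)\cap L^2(0,T;\mathcal V)$, with some limit $y$. Integrating (2.4) over $X$ at $t=T$ shows that $\{\psi(y_n)\}$ is Cauchy in $L^1(X_T)$. Along a subsequence, $y_n$ and $\psi(y_n)$ have finite limits a.e. By (A1), $|y|<1$ a.e., and $\psi(y_n)\to\psi(y)$ in $L^1(X_T)$. Thus $y$ is a solution, and (2.3) passes to the limit.

In the last assertion, the right-hand side of (2.3) for the pair $u_n,u$ tends to zero. Hence $y_{u_n}(t)\to y_u(t)$ in $\mathcal H$ for every $t$, and the claim follows. ∎

The targets enter through the nonnegative function $P\in C([0,T];\mathcal H)$ defined by
$$P(t)=E(T-t)g_T+\int_t^TE(s-t)g(s)\,ds,$$
where $g=e^{LT}\beta(1+|y_d|)$ and $g_T=e^{LT}\gamma(1+|y_T|)$. By symmetry and Tonelli's theorem,
$$\iint Pv=\iint g\,\mathcal Kv+\int g_T\,\mathcal Kv(T)\qquad\text{for all }v\ge0.\tag{2.5}$$
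For $0<\tau\le T$ we put $\Pi_\tau(s)=\sup_{0\le t\le\tau}\|E(s)[P(t)^2]\|_\infty$ and consider the condition
$$\int_0^h\Pi_\tau(s)\,ds=o\big(d(h)^2/h\big)\qquad\text{as }h\to0.\tag{T$_\tau$}$$
Our remaining hypotheses are the following.

**(A4)** Either all control bounds are finite, or (T$_T$) holds.

**(A5)** Either $\|y_0\|_\infty<1$, or (T$_\tau$) holds for some $\tau>0$ and
$$(1-|r|)\,|\phi''(x,r)|\le C\,\psi'(x,r)\qquad\text{for }x\in X,\ |r|<1.\tag{2.6}$$

**Remark 2.3.** The hypotheses of [17] imply (A1)–(A3) and the first alternatives in (A4) and (A5). Condition (2.6) concerns each potential separately, and it holds for logarithmic and power-type singularities. If the targets are bounded, then so is $P$, and (T$_T$) holds for every pair of potentials.

For unbounded targets we have the following criterion, proved in the appendix. Put
$$q_k=\frac{5(k+1)}{2(2k+1)}\qquad(0\le k\le\tfrac13),\qquad\text{so that}\quad q_0=\tfrac52,\quad q_{1/3}=2.$$

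**Lemma 2.4.** *Assume that, for small $\delta$, either $b(\delta)\ge C^{-1}\ln(1/\delta)$, in which case we set $k=0$, or $b(\delta)\ge C^{-1}\delta^{-k}$ with $0<k\le1/3$. If $y_Q\in L^{q_k}(Q)$, then (T$_\tau$) holds for every $\tau<T$. It also holds for $\tau=T$ if, in addition,*
$$e^{\lambda|y_T|}\in L^1(X)\ \text{ for all }\lambda>0\quad(k=0),\qquad y_T\in L^{3(k+1)/(2k)}(X)\quad(k>0).\tag{2.7}$$

Let $B=\max|\rho_\pm|$ if all control bounds are finite, and $B=1+P/\nu$ otherwise. We put
$$\mathcal B=\{u\in\mathcal U_{\rm ad}:|u|\le B\}.$$
The function $B$ need not be bounded. Nevertheless, the states generated by $\mathcal B$ leave the pure phases at a uniform rate.

**Theorem 2.5.** *Under (A1)–(A4) there is $h_1>0$ such that*
$$1-|y_u(t)|\ge\tfrac12\,d(\min\{t,h_1\})\qquad\text{for all }u\in\mathcal B,\ t\in(0,T].\tag{2.8}$$
*If $\|y_0\|_\infty<1$, then $\sup_{u\in\mathcal B}\|y_u\|_{L^\infty(X_T)}<1$.*

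*Proof.* Let $\zeta_s(t)=\int_s^tE(t-r)B(r)\,dr\ge0$. For finite bounds, $\zeta_s(s+h)\le Ch$. Otherwise, the inequalities of Jensen and Cauchy–Schwarz give
$$\zeta_s(s+h)\le Ch+C\Big(h\int_0^h\Pi_T\Big)^{1/2}.$$
In both cases the bound is $o(d(h))$, uniformly in $s$. Choose $h_1\le h_0$ so that it is at most $d(h)/2$ for $h\le h_1$.

For such $h$, consider on $[s,s+h]$ the function
$$w(t)=y_u(t)-\zeta_s(t)-1+(t-s)\,d(h)/h.$$
Then $w(s)\le0$, and by (2.1),
$$\partial_tw+Aw=u-B-\phi(y_u)+b(d(h)).$$
On $\{w>0\}$ we have $y_u>1-d(h)$, so the right-hand side is nonpositive there. Lemma 2.1 gives $w\le0$, and hence $y_u(s+h)\le1-d(h)/2$. The lower bound is symmetric. The choice $h=\min\{t,h_1\}$, $s=t-h$ proves (2.8).

If $|y_0|\le1-\delta$ with $\delta\le\delta_0$, the same argument for $\pm y_u-\zeta_0-(1-\delta)$ shows that $|y_u(t)|\le1-\delta/2$ for small $t$. Together with (2.8), this proves the last claim. ∎

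## 3 Second-order expansion of the tracking functional

Assume (A1)–(A5) in this section. Let $c\ge0$ be measurable and bounded on $X\times(s,T)$ for every $s>0$. For $v\in\mathcal U$, there is a unique $z=z[c,v]\in C([0,T];\mathcal H)$ with $z(0)=0$ that solves
$$\partial_tz+Az+(c-L)z=v$$
on every interval $[s,T]$ with $s>0$. It satisfies
$$|z|\le e^{LT}\mathcal K|v|.\tag{3.1}$$
Indeed, applying Lemma 2.1 to $e^{-Lt}z$ on $[s,T]$ and letting $s\to0$ gives (3.1) and uniqueness. The solutions for the sources $v1_{(1/n,T)}$ exist by standard theory, and by (3.1) they converge to a solution for $v$.

An *adjoint state* for $u\in\mathcal U$ is a function $p\in C((0,T];\mathcal H)$ such that $\phi'(y_u)p\in L^1(X\times(s,T))$ for all $s>0$ and
$$-\partial_tp+Ap+\phi'(y_u)p=\beta(y_u-y_d),\qquad p(T)=\gamma(y_u(T)-y_T).\tag{3.2}$$
After time reversal, Lemma 2.1 shows that there is at most one adjoint state, and that
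$$|p|\le P.\tag{3.3}$$
For $u\in\mathcal B$ it exists by Theorem 2.5, and belongs to $H^1(s,T;\mathcal V^*)\cap L^2(s,T;\mathcal V)$ for all $s>0$.

The next inequality is proved by a Schur test with the classical weight of Hardy's inequality.

**Lemma 3.1.** *Suppose that (T$_\tau$) holds, and set*
$$\eta(s)=\sup_{0<h\le s}\frac h{d(h)^2}\int_0^h\Pi_\tau,$$
*so that $\eta(0+)=0$. For $s\le\min\{\tau,h_0/2\}$ and $v\in\mathcal U$,*
$$\int_0^s\!\!\int\Big(\frac{P\,\mathcal K|v|}{d(t)}\Big)^2dt\le14\,\eta(2s)\,\|v\|^2.$$

*Proof.* By the inequalities of Cauchy–Schwarz and Jensen,
$$(\mathcal K|v|(t))^2\le2t^{1/2}\int_0^tr^{1/2}E(t-r)[v(r)^2]\,dr.$$
By the symmetry of $E$, the integral to be estimated is therefore at most $2\int_0^s\|v(r)\|_2^2\,I(r)\,dr$, where
$$I(r)=r^{1/2}\int_r^st^{-3/2}\Big(\frac t{d(t)}\Big)^2\,\Pi_\tau(t-r)\,dt.$$
Split $(r,s)$ along the intervals $(2^jr,2^{j+1}r)$ with $j\ge0$ and $2^jr<s$. Put $h=2^{j+1}r<2s$. Since $t/d(t)$ is nondecreasing, the $j$-th part of $I(r)$ is at most
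$$r^{1/2}(2^jr)^{-3/2}\,\frac{h^2}{d(h)^2}\int_0^h\Pi_\tau\le2^{1-j/2}\,\eta(2s).$$
Summation gives $I(r)\le7\eta(2s)$. ∎

For $u^*,u\in\mathcal B$ with states $y^*,y$, we set $y_\theta=y^*+\theta(y-y^*)$ and
$$c=\int_0^1\psi'(y_\theta)\,d\theta,\qquad m=2\int_0^1(1-\theta)\phi''(y_\theta)\,d\theta.\tag{3.4}$$
By Theorem 2.5, both functions are bounded on $X\times(s,T)$ for each $s>0$, uniformly in $u^*$ and $u$. Moreover, $y-y^*=z[c,u-u^*]$.

**Lemma 3.2 (Initial layer).** *There is a function $\omega$ with $\omega(0+)=0$ such that, for small $s$, all $u^*,u\in\mathcal B$ and all $v\in\mathcal U$, the function $z=z[c,v]$ satisfies*
$$\int_0^s\!\!\int P\,|m|\,z^2\le\omega(s)\|v\|^2.$$

*Proof.* By (3.1) and the embedding $\mathcal V\subset L^4(X)$,
$$\int P(t)z(t)^2\le\|P(t)\|_2\|z(t)\|_4^2\le C\|v\|^2.\tag{3.5}$$
If $\|y_0\|_\infty<1$, then $m$ is uniformly bounded, and we may take $\omega(s)=Cs$.

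Now assume the second alternative in (A5). For $t\le h_1$, (2.8) gives $1-|y_\theta|\ge d(t)/2$. Hence (2.6) implies
$$|m|\le C\,c/d(t).\tag{3.6}$$

Apply Lemma 2.1 with $\Psi(r)=r^2$ to $\hat z=e^{-Lt}z$ on $[s',T]$, and let $s'\to0$. Since $z(s')\to0$ in $\mathcal H$, we obtain $\mathcal K[c\hat z^2]\le\mathcal K|v\hat z|$ at all times. By (2.5),
$$\iint Pcz^2\le e^{2LT}\iint P|vz|.$$
Replacing $v$ by $v1_{(0,t)}$ does not change $z$ on $[0,t]$. Consequently,
$$\int_0^t\!\!\int Pcz^2\le e^{2LT}\int_0^t\!\!\int P|vz|\qquad\text{for every }t\le T.$$

The nonincreasing weight $1_{(0,s)}/d$ is a superposition, with nonnegative coefficients, of indicator functions of intervals $(0,t)$. It may thus be inserted on both sides. With (3.6), (3.1) and Lemma 3.1, we conclude that
$$\int_0^s\!\!\int P|m|z^2\le C\int_0^s\!\!\int|v|\,\frac{P\,\mathcal K|v|}{d(t)}\le C\,\eta(2s)^{1/2}\|v\|^2.\qquad∎$$

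Fix $u^*\in\mathcal B$, with state $y^*$ and adjoint state $p^*$. The linearized state is $z_v=z[\psi'(y^*),v]$. We define
$$\mathcal D_0(v)=\iint\big(\beta-p^*\phi''(y^*)\big)z_v^2+\int\gamma z_v(T)^2,\qquad\mathcal D(v)=\mathcal D_0(v)+\iint\nu v^2.$$
By (3.3), (3.5) and Lemma 3.2 with $u=u^*$, these integrals converge absolutely and define bounded quadratic forms on $\mathcal U$. In the setting of [17], $\mathcal D$ is the second derivative used there.

**Theorem 3.3.** *Let $u_n=u^*+r_nv_n\in\mathcal B$, where $0<r_n\to0$ and $v_n\rightharpoonup v$ in $\mathcal U$. Then*
$$F(u_n)=F(u^*)+r_n\iint p^*v_n+\frac{r_n^2}2\big(\mathcal D_0(v)+o(1)\big).$$

*Proof.* For $u\in\mathcal B$, the difference $w=y_u-y^*$ solves
$$\partial_tw+Aw+\phi'(y^*)w=u-u^*-\tfrac12mw^2.$$
Test this equation by $p^*$ on $(s,T)$, use (3.2), and let $s\to0$. The term $(p^*(s),w(s))_{\mathcal H}$ tends to zero by (3.3), and $p^*mw^2$ is integrable by Lemma 3.2 and (3.5). We obtain
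$$F(u)-F(u^*)=\iint p^*(u-u^*)+\frac12\iint(\beta-p^*m)w^2+\frac12\int\gamma w(T)^2.\tag{3.7}$$

Let $c_n,m_n$ be the functions (3.4) for $u_n$, and put $z_n=(y_{u_n}-y^*)/r_n=z[c_n,v_n]$. By (2.2), $y_{u_n}\to y^*$ in $\mathcal U$. Hence $c_n\to\psi'(y^*)$ and $m_n\to\phi''(y^*)$ boundedly and in measure on each $X\times(s,T)$.

On $(s,T)$, the function $(t-s)z_n$ has zero initial value, and its image under $\partial_t+A$ is bounded in $L^2$. It is therefore bounded in $H^1(s,T;\mathcal H)\cap L^\infty(s,T;\mathcal V)$. This space embeds compactly in $C([s,T];L^4(X))$ by [16, Sect. 8, Cor. 4].

Thus every subsequence of $\{z_n\}$ has a further subsequence that converges in $C([s,T];L^4(X))$ for all $s>0$. The limit solves the linearized equation with source $v$, and inherits from (3.1) the bound $\|z(t)\|_2\le C\sqrt t$. It therefore equals $z_v$, and the whole sequence converges.

It follows that $z_n\to z_v$ in $C([0,T];\mathcal H)$, and that
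$$\int_s^T\!\!\int p^*m_nz_n^2\to\int_s^T\!\!\int p^*\phi''(y^*)z_v^2\qquad\text{for every }s>0.$$
By Lemma 3.2, the integrals over $(0,s)$ are at most $C\omega(s)$ in absolute value, uniformly in $n$. The assertion now follows from (3.7). ∎

## 4 The optimal control problem

We assume (A1)–(A5), except in Section 4.3. Local optimality refers to the norm of $\mathcal U$ unless stated otherwise. The following lemma reduces the problem to $\mathcal B$. Truncation is also used in [7]; here the truncation level varies from point to point.

**Lemma 4.1.** *Let $M\ge P/\nu$ be measurable, let $u\in\mathcal U_{\rm ad}$, and put $\bar u=\max\{-M,\min\{u,M\}\}$. Then $\bar u\in\mathcal U_{\rm ad}$ and*
$$\mathcal J(u)\ge\mathcal J(\bar u)+\frac{\nu_0}2\|u-\bar u\|^2.$$

*Proof.* Admissibility follows from $\rho_-\le0\le\rho_+$. Since all states are bounded by $1$, (2.2) and (2.5) give
$$|F(u)-F(\bar u)|\le\iint P|u-\bar u|.$$
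On the other hand, $|u|\ge|\bar u|$, and
$$\tfrac\nu2(u^2-\bar u^2)=\tfrac\nu2(u-\bar u)^2+\nu M|u-\bar u|.$$
The claim follows because $\nu M\ge P$. ∎

In particular, (CP) has a solution. Indeed, a minimizing sequence is bounded in $\mathcal U$ and can be chosen in $\mathcal B$. Its states are relatively compact in $\mathcal U$, by (2.8) and the compactness argument in the proof of Theorem 3.3. The last assertion of Theorem 2.2 then applies.

### 4.1 First-order necessary optimality conditions

We call $u^*\in\mathcal U_{\rm ad}$ *stationary* if it has an adjoint state $p^*$ and, a.e. in $X_T$,
$$u^*\ \text{ minimizes }\ r\mapsto p^*r+\tfrac\nu2r^2+\alpha|r|\ \text{ over }[\rho_-,\rho_+].\tag{4.1}$$
This is the pointwise form of the variational inequality in [17]. If $\rho_-<0<\rho_+$, it yields the sparsity property $u^*=0\Leftrightarrow|p^*|\le\alpha$. It also gives $\nu|u^*|\le|p^*|\le P$, so every stationary control belongs to $\mathcal B$.

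A direction $v\in\mathcal U$ is *feasible* if $v\ge0$ where $u^*=\rho_-$, and $v\le0$ where $u^*=\rho_+$. Define pointwise
$$\ell(v)=(p^*+\nu u^*)v+\alpha\begin{cases}\operatorname{sign}(u^*)\,v&\text{where }u^*\ne0,\\|v|&\text{where }u^*=0.\end{cases}$$
By convexity, (4.1) holds if and only if $\ell(v)\ge0$ a.e. for every feasible $v$.

**Theorem 4.2.** *Every locally optimal control $u^*$ is stationary. In particular, its state satisfies (2.8).*

*Proof.* Apply Lemma 4.1 with $M=\max\{P/\nu,(1-\theta)|u^*|\}$, where $0<\theta<1$. The truncation differs from $u^*$ by at most $\theta|u^*|$. For small $\theta$, local optimality forces it to equal $u^*$. Hence $|u^*|\le P/\nu$, so $u^*\in\mathcal B$, and $p^*$ exists.

Given a feasible $v$, let $v^j$ be obtained by setting $v$ to zero wherever
$$|v|>j\qquad\text{or}\qquad0<\operatorname{dist}(u^*,\{\rho_-,0,\rho_+\})<1/j.$$
Then $v^j\to v$ in $\mathcal U$. For fixed $j$ and small $r>0$, we have $u^*+rv^j\in\mathcal B$, and $|u^*+rv^j|$ is affine in $r$. Theorem 3.3 therefore gives
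$$\mathcal J(u^*+rv^j)-\mathcal J(u^*)=r\iint\ell(v^j)+\frac{r^2}2\big(\mathcal D(v^j)+o(1)\big).\tag{4.2}$$
Letting $r\to0$ and then $j\to\infty$, we find $\iint\ell(v)\ge0$. Applied to $v1_{\{\ell(v)<0\}}$, this shows that $\ell(v)\ge0$ a.e. ∎

### 4.2 Second-order optimality conditions

For a stationary control we use the same critical cone as [4, 17]:
$$C_{u^*}=\Big\{v\in\mathcal U:\ v\text{ is feasible and }\iint\ell(v)=0\Big\}.$$

**Theorem 4.3 (Main result).** *Suppose that (A1)–(A5) hold, and let $u^*$ be stationary, with state $y^*$. The following statements are equivalent.*

*(i) $\mathcal D(v)>0$ for all $v\in C_{u^*}\setminus\{0\}$.*

*(ii) There are $\varepsilon,\sigma>0$ such that*
$$\mathcal J(u)\ge\mathcal J(u^*)+\sigma\|u-u^*\|^2\tag{4.3}$$
*for all $u\in\mathcal U_{\rm ad}$ with $\|u-u^*\|<\varepsilon$.*

*(iii) There are $\varepsilon,\sigma>0$ such that (4.3) holds for all $u\in\mathcal U_{\rm ad}$ with $\|y_u-y^*\|_{L^1(Q)}<\varepsilon$.*

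*Moreover, if $u^*$ is locally optimal, then $\mathcal D\ge0$ on $C_{u^*}$.*

*Proof.* Once Lemma 4.1 and Theorem 3.3 are available, we can follow the pattern of [3–6].

*Necessity.* Formula (4.2) holds at every stationary control. If $v\in C_{u^*}$, then $\ell(v)=0$ a.e., and so $\ell(v^j)=0$. Thus (ii) implies $\mathcal D(v^j)\ge2\sigma\|v^j\|^2$, while local optimality implies $\mathcal D(v^j)\ge0$. Since $\mathcal D$ is continuous, we obtain (ii)⇒(i) and the last assertion.

*(i)⇒(ii).* If (ii) fails, there are admissible $u_n\to u^*$ with
$$\mathcal J(u_n)<\mathcal J(u^*)+\tfrac1n\|u_n-u^*\|^2.\tag{4.4}$$
Let $\bar u_n\in\mathcal B$ be the truncation of $u_n$ at the level $B$. For finite bounds, $\bar u_n=u_n$. Since $|u^*|\le B$, we have $r_n:=\|\bar u_n-u^*\|\le\|u_n-u^*\|\to0$. By Lemma 4.1, for $n\ge4/\nu_0$,
$$\mathcal J(\bar u_n)<\mathcal J(u^*)+\tfrac2nr_n^2+\big(\tfrac2n-\tfrac{\nu_0}2\big)\|u_n-\bar u_n\|^2\le\mathcal J(u^*)+\tfrac2nr_n^2.$$
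In particular, $r_n>0$.

The directions $v_n=(\bar u_n-u^*)/r_n$ are feasible and have norm one. Along a subsequence, they converge weakly to a feasible $v$. Theorem 3.3 and the convexity of $|\cdot|$ yield
$$\frac2{r_n}\iint\ell(v_n)+\iint\nu v_n^2+\mathcal D_0(v)\le o(1).\tag{4.5}$$
Since $\ell(v_n)\ge0$, it follows that $\iint\ell(v_n)\to0$. The functional $\iint\ell(\cdot)$ is convex and continuous, hence weakly lower semicontinuous. Therefore $v\in C_{u^*}$.

By (4.5) and the weak lower semicontinuity of the quadratic term, $\mathcal D(v)\le0$. So (i) gives $v=0$. Then (4.5) implies $\nu_0\le0$, a contradiction.

*(ii)⇒(iii).* If (iii) fails, there are admissible $u_n$ that satisfy (4.4) and $y_{u_n}\to y^*$ in $L^1(Q)$. As $\mathcal J(u)\ge\frac{\nu_0}2\|u\|^2$, the sequence is bounded, and we may assume $u_n\rightharpoonup\tilde u$.

The differences $w_n=y_{u_n}-y^*$ are bounded by $2$, so they tend to zero in $L^2(Q)$. By (2.3), they are bounded in $L^2(0,T;\mathcal V)$. The trace inequality
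$$\|w\|_{L^2(\Gamma)}^2\le C\|w\|_{L^2(\Omega)}\|w\|_{H^1(\Omega)}\tag{4.6}$$
now shows that $w_n\to0$ in $\mathcal U$. By Theorem 2.2, $\tilde u=u^*$ and $F(u_n)\to F(u^*)$.

Hence (4.4) gives $\limsup G(u_n)\le G(u^*)$. The $L^1$ term is weakly lower semicontinuous, so $\limsup\iint\nu u_n^2\le\iint\nu|u^*|^2$. Thus $u_n\to u^*$ strongly, and (4.4) contradicts (ii).

Finally, (iii)⇒(ii) follows from (2.2). ∎

Lemma 2.4 makes the hypotheses explicit.

**Corollary 4.4.** *Assume (A2) and (A3). Theorems 4.2 and 4.3 hold in each of the following cases.*

*(a) $f$ and $f_\Gamma$ are of the form (1.4), with unrelated constants, and $y_Q\in L^{5/2}(Q)$. If some control bound is infinite, $y_T$ also satisfies (2.7) with $k=0$.*

*(b) The potentials satisfy (A1), (2.6) and $b(\delta)\ge C^{-1}\delta^{-k}$ for some $0<k\le1/3$, and $y_Q\in L^{q_k}(Q)$. If some control bound is infinite, $y_T$ also satisfies (2.7).*

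*(c) The potentials satisfy (A1) and (2.6), and the targets are bounded.*

For $k=1/3$, and hence for all stronger singularities, case (b) asks only for $y_d\in\mathcal U$ and $y_T\in L^6(X)$. This includes all targets admitted in [17].

### 4.3 Sharpness of the exponent

Fix $0\le k<1/3$ and $c_0\ge0$, and let $f=f_\Gamma$ with
$$f'(r)=\ln\frac{1+r}{1-r}-c_0r\quad(k=0),\qquad f'(r)=(1-r)^{-k}-(1+r)^{-k}-c_0r\quad(k>0).$$
These potentials satisfy (A1) and (2.6). Let $\Omega$ be the unit ball, $\beta=\gamma=\nu=\alpha=1$ and $\rho_-=-1$.

**Theorem 4.5.** *In each of the following cases there are $T>0$ and data with $y_0\in D(A)$, $|y_0|\le1$, $y_\Sigma\in L^\infty(\Sigma)$, $y_T\in\mathcal V\cap L^\infty(X)$, and $y_Q\in L^q(Q)$ for every $q<q_k$, that have the stated properties.*

*(a) $\rho_+=1$. The datum $y_0$ reaches a pure phase only at the origin, and is smooth if $k=0$. The control $u^*\equiv-1$ is stationary and $C_{u^*}=\{0\}$, so (i) holds. Yet $u^*$ is not locally optimal, even in the sense of $L^\infty$.*

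*(b) $\rho_+=+\infty$. The datum $y_0$ is smooth, and $\|y_0\|_\infty<1$. Problem (CP) has a unique solution, whose state is continuous and equals $1$ at $(0,T/2)$.*

*Proof.* Put $a=1/(k+1)\in(3/4,1]$, so that $q_k=5/(2(2-a))>2$. The function $(|x|^2+|t-t_0|)^{-s}$, with $t_0\in[0,T]$, is integrable over $Q$ if $s<5/2$. For small $h$, $d(h)$ is comparable to $h\ln(1/h)$ if $k=0$, and to $h^a$ if $k>0$. On $[1/2,1)$,
$$|f''(r)|\le C(1-r)^{-k-1},\qquad f'''(r)\ge C^{-1}(1-r)^{-k-2}.\tag{4.7}$$

Let $M=1+\max_{r\le3/4}f'(r)\ge1$ and $T=1/(4M)$. If $y_0\ge3/4$ and $u\ge-1$, then Lemma 2.1, applied to $3/4-Mt-y_u$, shows that $y_u\ge1/2$. This bound will hold in both examples.

*(a) Step 1: bounds for the states.* Take $y_0=1-\epsilon|x|^{2a}$, where $\epsilon\le\min\{1/4,\delta_0\}$ and $b(\epsilon)\ge2$. Then $y_0\in D(A)$ and $-Ay_0\le2\epsilon\le1$. Lemma 2.1, applied to $y_u-y_0$, gives $y_u\le y_0$ for all admissible $u$. Together with (2.8), this yields $1-y_u\ge C^{-1}(|x|^2+t)^a$. By (4.7), for every $r$ between two admissible states,
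$$|f''(r)|\le C/(|x|^2+t).\tag{4.8}$$

For the opposite bound, let $h$ be small and put $\Lambda=\max_{r\le1-d(h)}f'(r)$, so that $0\le\Lambda\le Cd(h)/h$. Applying Lemma 2.1 to
$$1-d(h)-E(t)(1-y_0)-(1+\Lambda)t-y_u$$
gives $1-y_u(h)\le Cd(h)+E(h)(1-y_0)$. Since $A|x|^2\ge-6$, Jensen's inequality shows that $E(h)|x|^{2a}\le(|x|^2+6h)^a$. Consequently,
$$1-y_u(x,t)\le Cd(t)\qquad\text{for }|x|\le2\sqrt t\text{ and small }t.\tag{4.9}$$

*Step 2: the stationary control.* Let $y^*$ be the state of $u^*\equiv-1$. Choose a nonzero function $0\le\chi\in C_c^\infty(\{1<|x|<2\})$, and set
$$p^*=3+t^{a-1}\ln^3(1/t)\,\chi(x/\sqrt t).$$
Since $T\le1/4$, we have $p^*=3$ near $\Gamma$. Define the targets by
$$y_d=y^*+\partial_tp^*-Ap^*-\phi'(y^*)p^*,\qquad y_T=y^*(T)-p^*(T).\tag{4.10}$$
Then $p^*$ is the adjoint state of $u^*$. By (4.8), $y_\Sigma$ is bounded, and
$$|y_Q|\le C(|x|^2+t)^{a-2}\big(1+|\ln(|x|^2+t)|^3\big).$$
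So the targets have the asserted regularity. The feasible directions are the $v\ge0$, and for them $\ell(v)=(p^*-2)v\ge v$. Hence $u^*$ is stationary and $C_{u^*}=\{0\}$.

*Step 3: better controls.* For $0<\theta\le1$ and small $h$, put
$$u=u^*+\theta1_{Z_h},\qquad Z_h=\{|x|<\sqrt h\}\times(h,2h).$$
The difference $w=y_u-y^*$ is nonnegative by Lemma 2.1, and it vanishes for $t\le h$. Therefore (3.7) holds without (A5). Since $p^*=3$ on $Z_h$, we obtain from (3.7) and (2.2) that
$$\mathcal J(u)-\mathcal J(u^*)\le C\theta h^{5/2}-\frac12\iint p^*mw^2,\tag{4.11}$$
where $p^*m\ge0$ by (4.7).

By (4.8), there is a constant $C_1>0$ such that
$$\partial_tw-\Delta w+\frac{C_1}hw\ge\theta1_{Z_h}\qquad\text{in }\Omega\times(h,4h).$$
Let $W$ solve $\partial_tW-\Delta W+C_1W=1_{Z_1}$ in $\{|x|<5\}\times(1,4)$, with zero initial and lateral values. The comparison principle gives $w\ge\theta h\,W(x/\sqrt h,t/h)$ on the rescaled cylinder. By the strong maximum principle, $W$ has a positive minimum on $\{|x|\le4\}\times[3,4]$.

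Restrict the integral in (4.11) to the set where $3h<t<4h$ and $|x|<2\sqrt t$. Using (4.7) and (4.9), we find
$$\iint p^*mw^2\ge C^{-1}h^{5/2}\,h^{a-1}\ln^3(1/h)\,d(4h)^{-k-2}\,\theta^2h^2\ge C^{-1}\theta^2h^{5/2}\ln(1/h).$$
For every fixed $\theta$, the right-hand side of (4.11) is thus negative once $h$ is small. Since $\|u-u^*\|_{L^\infty(X_T)}=\theta$, assertion (a) follows.

*(b)* Choose a function $\varrho$ on $\overline\Omega\times[0,T]$ that is smooth and positive except at $(0,T/2)$, with
$$\varrho=\big(|x|^4+(t-T/2)^2\big)^{1/2}\ \text{ for }|x|\le\tfrac14,\qquad\varrho=1\ \text{ for }|x|\ge\tfrac12.$$
Set
$$y^*=1-\epsilon\varrho^a,\qquad y_0=y^*(0),\qquad u^*=\partial_ty^*+Ay^*+\phi(y^*),\qquad p^*=-u^*-1.$$
For small $\epsilon$, we have $y^*\ge3/4$ and
$$|\partial_ty^*+Ay^*|\le C\epsilon\varrho^{a-1},\qquad\phi(y^*)\ge C^{-1}\varrho^{a-1},$$
with $C$ independent of $\epsilon$. We fix $\epsilon$ so small that $u^*>0$.

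The function $p^*$ is constant near $\Gamma$. By homogeneity,
$$|\partial_tp^*|+|\nabla^2p^*|+|\phi'(y^*)p^*|\le C\varrho^{a-2}(1+|\ln\varrho|).$$
Thus $p^*\in H^1(0,T;\mathcal H)\cap L^2(0,T;D(A))$, and the targets defined by (4.10) have the asserted regularity.

Let $u$ be bounded and admissible, and put $v=u-u^*$ and $w=y_u-y^*$. By the proof of Theorem 2.2, $\phi(y_u)$ is bounded. Hence $w\in H^1(0,T;\mathcal H)\cap L^2(0,T;D(A))$, and integration by parts gives
$$F(u)-F(u^*)\ge\iint p^*v-\iint p^*\big(\phi(y_u)-\phi(y^*)-\phi'(y^*)w\big)\ge\iint p^*v.$$
In the last step we used that $p^*<0$ and that $\phi$ is convex on $[1/2,1)$. Moreover,
$$G(u)-G(u^*)\ge\iint(u^*+1)v+\tfrac12\|v\|^2.$$
Adding, we obtain $\mathcal J(u)\ge\mathcal J(u^*)+\frac12\|u-u^*\|^2$. By (2.2) and density, this extends to all of $\mathcal U_{\rm ad}$. So $u^*$ is the unique solution of (CP), and $y^*(0,T/2)=1$. ∎

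**Remark 4.6.** In example (a), every hypothesis of the theorem of [17] holds except $\|y_0\|_\infty<1$. Hence $q_k$ is sharp for the implication (i)⇒(ii). Example (b) shows that, without an upper control bound, $q_k$ is also sharp for the separation in Theorem 4.2; it does not disprove quadratic growth. We do not claim that (2.6) or (2.7) is optimal.

## 5 Appendix

*Proof of Lemma 2.1.* First let $\Psi\in C^2(\mathbb R)$ be convex, with bounded first and second derivatives, and let $w_0\in\mathcal V$ and $v\in\mathcal U$. For $0\le\xi_0\in\mathcal V\cap L^\infty(X)$, put $\xi(s)=E(t-s)\xi_0$. Since $\Psi''\ge0$ and $\xi\ge0$, we have $\mathfrak a(w,\Psi'(w)\xi)\ge\mathfrak a(\Psi(w),\xi)$. Hence
$$\frac d{ds}\int\Psi(w)\xi=\int\Psi'(w)v\,\xi-\mathfrak a(w,\Psi'(w)\xi)+\mathfrak a(\Psi(w),\xi)\le\int\Psi'(w)v\,\xi.$$
Integration over $(0,t)$ proves the inequality in this case, as $\xi_0$ is arbitrary. It extends to $L^1$ data by density.

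Each of the three functions in the lemma is a pointwise limit of such functions $\Psi_n$, with $0\le\Psi_n\le\Psi$, $|\Psi_n'|\le|\Psi'|$ and $\Psi_n'\to\Psi'$ pointwise. Dominated convergence completes the proof. ∎

**Lemma 5.1.** *For $0<t\le2T$ and $1\le q\le\infty$,*
$$\|E(t)\xi\|_\infty\le Ct^{-3/(2q)}\|\xi\|_q.\tag{5.1}$$
*If $\xi$ vanishes in $\Omega$, then*
$$\|E(t)\xi\|_\infty\le Ct^{-1/2}\|\xi\|_{L^2(\Gamma)}.\tag{5.2}$$

*Proof.* Let $z(t)=E(t)\xi$. By the spectral theorem,
$$\|z(t)\|_{\mathcal V}\le Ct^{-1/2}\|\xi\|_2,\qquad\|z(t)\|_{D(A)}\le Ct^{-1}\|\xi\|_2.$$
Agmon's inequality $\|z\|_\infty\le C\|z\|_{L^2(\Omega)}^{1/4}\|z\|_{H^2(\Omega)}^{3/4}$ gives (5.1) for $q=2$. Duality and the semigroup property give the case $q=1$, and interpolation gives the rest.

Applying (4.6) to $\nabla z$, we get $\|\partial_{\mathbf n}z(t)\|_{L^2(\Gamma)}\le Ct^{-3/4}\|\xi\|_2$. If $\xi$ vanishes on $\Gamma$, the equation $\partial_tz_\Gamma-\Delta_\Gamma z_\Gamma=-\partial_{\mathbf n}z$ therefore yields $\|z(t)\|_{L^2(\Gamma)}\le Ct^{1/4}\|\xi\|_2$.

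Now let $\xi$ vanish in $\Omega$. The preceding estimate and the symmetry of $E(t)$ imply $\|z(t)\|_{L^2(\Omega)}\le Ct^{1/4}\|\xi\|_2$. Agmon's inequality on the surface $\Gamma$ gives $\|z(t)\|_{L^\infty(\Gamma)}\le Ct^{-1/2}\|\xi\|_2$. By the maximum principle in $\Omega\times(t/2,t)$ and the Gaussian bound for the Dirichlet heat kernel,
$$\|z(t)\|_{L^\infty(\Omega)}\le\sup_{t/2\le s\le t}\|z(s)\|_{L^\infty(\Gamma)}+Ct^{-3/4}\|z(t/2)\|_{L^2(\Omega)}\le Ct^{-1/2}\|\xi\|_2.\qquad∎$$

*Proof of Lemma 2.4.* Put $\kappa(h)=\ln(1/h)$ if $k=0$, and $\kappa(h)=h^{-k/(k+1)}$ otherwise. From (2.1) we infer that $d(h)\ge C^{-1}h\kappa(h)$ for small $h$. Also, $\int_0^h\kappa^2\le Ch\kappa(h)^2$. It is thus enough to show that $\Pi_\tau(s)^{1/2}=o(\kappa(s))$ as $s\to0$.

Consider the seminorm $N_s(\xi)=\|E(s)[\xi^2]\|_\infty^{1/2}$. For $q\ge2$, Jensen's inequality and (5.1) give
$$N_s(E(r)\xi)\le N_{s+r}(\xi)\le C(s+r)^{-3/(2q)}\|\xi\|_q.\tag{5.3}$$
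If $\xi$ vanishes in $\Omega$, then by (5.2),
$$N_s(E(r)\xi)^2\le\|E(r)|\xi|\|_\infty\,\|E(s+r)|\xi|\|_\infty\le Cr^{-1/2}(s+r)^{-1/2}\|\xi\|_2^2.$$

We estimate $N_s(P(t))$ term by term, using the inequalities of Minkowski and Hölder. Bounded parts of the targets contribute $O(1)$. The surface target contributes at most
$$C\|y_\Sigma\|_{L^2(\Sigma)}\Big(\int_0^Tr^{-1/2}(s+r)^{-1/2}\,dr\Big)^{1/2}=O\big(\ln^{1/2}(1/s)\big)=o(\kappa(s)).$$
With $q=q_k$, the bulk target contributes at most
$$C\|y_Q\|_{L^q(Q)}\Big(\int_0^T(s+r)^{-3/(2(q-1))}\,dr\Big)^{1-1/q}.$$
For $k=0$, this is $O(\ln^{3/5}(1/s))=o(\kappa(s))$. For $k>0$, it is at most $C\|y_Q\|_{L^q(Q)}\kappa(s)$. Splitting $y_Q$ into a bounded part and a part of arbitrarily small norm improves this bound to $o(\kappa(s))$.

The terminal target contributes at most $CN_{s+T-t}(y_T)$. By (5.3), this is bounded for $t\le\tau<T$, which proves the first assertion. For $\tau=T$, it is at most $CN_s(y_T)$.

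If $k>0$, then (2.7), (5.3) and the same splitting give $N_s(y_T)=o(\kappa(s))$. If $k=0$, we use the convexity of $r\mapsto\cosh(\lambda\sqrt r)$ on $[0,\infty)$. By Jensen's inequality, (5.1) and (2.7),
$$\cosh(\lambda N_s(y_T))\le\|E(s)\cosh(\lambda y_T)\|_\infty\le C_\lambda s^{-3/2}.$$
Hence $\limsup_{s\to0}N_s(y_T)/\ln(1/s)\le3/(2\lambda)$ for every $\lambda>0$. This proves the second assertion. ∎
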